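# THE SINKHORN-KNOPP ALGORITHM: STARTING VECTORS OF MIXED SIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sinkhorn-Knopp algorithm resembles the power method, but its convergence theory needs a positive starting vector, whereas the power method can be started at random. We show that if a fully indecomposable nonnegative matrix has a positive row or a positive column, then the algorithm finds its doubly stochastic scaling from almost every real starting vector.

For nonsingular positive matrices and a Gaussian start, we determine the exact rate at which the error in the column scaling decays in weak $L^1$. This rate is at least the familiar $\sigma_2^2$. As the balanced matrix approaches rank one, with its order $n$ fixed, the rate is asymptotic to $\sigma_2^2+\dots+\sigma_n^2$. Convergence from almost every complex vector fails for an open set of positive matrices of each order $n\ge5$.

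**Key words.** Matrix balancing, Sinkhorn-Knopp algorithm, random start, Pick function, renewal equation.

**AMS subject classifications.** 15B48, 15B51, 37F10, 65F35.

## 1. Introduction.

A symmetric positive matrix can be balanced by repeating the instruction `x = 1./(A*x)`. Knight [7] studies this iteration and closes by comparing it with the power method, with the equation $Ax=1/x$ in place of the eigenvalue problem. The power method finds the Perron vector from every start outside a hyperplane. Does balancing, too, work from `x = randn(n,1)`?

There are reasons for doubt. A vector of mixed sign can produce an arbitrarily small denominator, so no iterate is bounded. There are also competing solutions: if $A$ is positive definite, then $Ax=1/x$ has one in each of the $2^n$ orthants. Nevertheless the answer is yes. It remains yes for the Sinkhorn-Knopp (SK) algorithm on any fully indecomposable matrix with a positive row or column. This class includes the perturbed link matrices used for ranking in [7].

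Our method is to run the algorithm on a whole line of starting vectors at once. The iterates are then rational functions, and their residues obey the ordinary, positive, SK iteration. After recalling earlier work in §2, we set this up in §3 and prove convergence in §4. In §5 we show that, for nonsingular positive matrices, the residues satisfy a linear renewal equation, which gives the exact weak $L^1$ rate from a Gaussian start. In §6 we compare this rate with Knight's and give a counterexample for complex starts.

## 2. The Sinkhorn-Knopp algorithm.

Throughout, $A$ is a fully indecomposable nonnegative matrix of order $n\ge2$. We write $e$ for the vector of ones, $e_j$ for the coordinate vectors and $\mathcal D(v)$ for $\operatorname{diag}(v)$. Quotients, squares and inequalities of vectors are taken entrywise, and $\operatorname{osc}(v)=\max v-\min v$. The Lebesgue measure of $B\subset\mathbb R$ is $|B|$.

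Given $r_0$, the algorithm computes

$$c_{k+1}=1/(A^Tr_k),\qquad r_{k+1}=1/(Ac_{k+1}). \tag{2.1}$$

We use the classical convergence theorem in the following form [11], [7, Theorems 2.1 and 4.5]. A general $r_0>0$ is reduced to $r_0=e$ by replacing $A$ with $\mathcal D(r_0)A$.

**THEOREM 2.1.** (Sinkhorn-Knopp) *There are positive vectors $r_*,c_*$ such that $P=\mathcal D(r_*)A\mathcal D(c_*)$ is doubly stochastic. For each $r_0>0$ there is an $\alpha>0$ such that $(r_k,c_k)\to(\alpha r_*,c_*/\alpha)$.*

We normalise so that $\|r_*\|_2=1$, and write $1=\sigma_1\ge\dots\ge\sigma_n$ for the singular values of $P$.

Much is known about the speed of convergence. Franklin and Lorenz [5] bound it for positive matrices by means of Hilbert's projective metric. Soules [12] proves that it is linear, and Knight [7] identifies the asymptotic factor $\sigma_2^2$. Recently He [6] found a potential that contracts by the factor $(1+\sigma_2^4)/2$ on the whole positive orthant. None of these results covers starts of mixed sign.

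Scalings of mixed sign have been studied as solutions of equations. For positive definite $A$, the $2^n$ solutions mentioned above arise by applying the scaling theorem of Marshall and Olkin [9] after changes of sign; see O'Leary [10]. For nonsingular $A$ the map $v\mapsto1/(Av)$ is birational, and Bedford and Kim [3] study the degree growth of such maps. We know of no earlier result on the measure of the set of real starts from which (2.1) converges.

Let $\tau$ be the first $k\ge1$ for which $c_k$ is reached without division by zero and has all its entries of one sign. Put $\tau=\infty$ if there is no such $k$. We call $\tau$ the *settling time*. The iteration commutes with a global change of sign, so if $\tau<\infty$ then the conclusion of Theorem 2.1 holds with some real $\alpha\ne0$.

It is convenient to put $x_k=r_k/r_*$ and $y_k=c_k/c_*$, so that

$$x_k=1/(Py_k),\qquad y_{k+1}=1/(P^Tx_k). \tag{2.2}$$

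Thus $y_{k+1}=H(y_k)$, where

$$H(v)=\frac1{P^T\big(1/(Pv)\big)}.$$

Likewise $x_{k+1}=H'(x_k)$, where $H'$ is defined with $P$ and $P^T$ exchanged. We set $N=P^TP$.

Our one analytic tool is Boole's identity [4, 8]. If $f(s)=\sum_p\theta_p/(s-p)$ is a finite sum with real $p$ and $\theta_p\ge0$, then

$$\big|\{s\in\mathbb R:|f(s)|\ge t\}\big|=\frac2t\sum_p\theta_p\qquad(t>0). \tag{2.3}$$

For coefficients of either sign, separating the positive and negative terms gives the upper bound $4\sum_p|\theta_p|/t$. Applying this to each difference of two components gives, for vectors $v(p)\in\mathbb R^n$,

$$\Big|\Big\{s:\operatorname{osc}\Big(\sum_p\frac{v(p)}{s-p}\Big)\ge t\Big\}\Big|\le\frac{2n^2}{t}\sum_p\operatorname{osc}(v(p)). \tag{2.4}$$

## 3. Balancing along a line.

Consider the starting vectors $r_0=g+sr_*$, where $g$ is fixed and $s$ varies. Then

$$y_1(s)=\frac1{se+u},\qquad u=P^T(g/r_*). \tag{3.1}$$

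In the lemmas we allow any $u\in\mathbb R^n$, and we regard (2.2) as a recurrence for rational functions of $s$. For each $k$, their values agree with the first $k$ numerical iterates at all but finitely many $s$. Put

$$J=[-\max u,-\min u],\qquad \Delta=|J|=\operatorname{osc}(u),\qquad u_k=N^{k-1}u.$$

These functions have a special form because $v\mapsto-1/(Pv)$ preserves the property that all entries lie in the upper half-plane. This invariance is central to the theory of the quadratic vector equation, whose link with matrix scaling is exploited in [2]. Its use in the study of boundary dynamics goes back to the ergodic theory of scalar inner functions [1].

**LEMMA 3.1.** *For every $k\ge1$,*

$$y_k(s)=\sum_p\frac{\mu_k(p)}{s-p},\qquad x_k(s)=se+Pu_k-\sum_p\frac{\nu_k(p)}{s-p},$$

*where the sums are finite, all $p$ lie in $J$, and $\mu_k(p),\nu_k(p)$ are nonnegative vectors. Moreover*

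$$\sum_p\mu_k(p)=e,\qquad\sum_pp\,\mu_k(p)=-u_k, \tag{3.2}$$

*and the vectors $w_k=\sum_p\nu_k(p)$, with $w_0=0$, satisfy*

$$w_k=PP^Tw_{k-1}+P(u_k^2)-(Pu_k)^2. \tag{3.3}$$

*Proof.* We use a classical equivalence. A function $f$ has the form $\sum_p\theta_p/(s-p)$, with $\theta$ a finitely supported probability distribution of mean $-a$ and variance $V$, if and only if

$$\frac1{f(s)}=s+a-\sum_q\frac{\theta'_q}{s-q},\qquad\theta'_q\ge0,\quad\sum_q\theta'_q=V, \tag{3.4}$$

with finitely many real $q$. Indeed, either form implies that $-f$ and $1/f$ are real rational functions mapping the upper half-plane into itself. The finite poles of such a function are real and simple, with negative residues. The constants follow by comparing expansions at infinity:

$$f=s^{-1}-as^{-2}+(a^2+V)s^{-3}+\cdots,\qquad 1/f=s+a-Vs^{-1}+\cdots.$$

Suppose that $1/y_k=se+u_k-\sum_pP^T\nu_{k-1}(p)/(s-p)$. This holds for $k=1$ with $\nu_0=0$. The components of $y_k$ then correspond to distributions with means $-u_k$ and variances $P^Tw_{k-1}$, which gives (3.2).

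The components of $Py_k$ correspond to mixtures of these distributions. Their means are $-Pu_k$, and their variances are the right side of (3.3). Now (3.4) gives the form of $x_k$, and multiplication by $P^T$ completes the induction.

For real $s\notin J$ the vector $y_1(s)$ is finite and of one sign, and hence so is every iterate. Thus all poles lie in $J$. □

We set $\mu_k(p)=0$ when $p$ is not a pole of $y_k$, and similarly for $\nu_k$.

**LEMMA 3.2.** *If $P\mu_k(p)>0$ then $\mu_{k+1}(p)=H(\mu_k(p))$. If $P^T\nu_k(p)>0$ then $\nu_{k+1}(p)=H'(\nu_k(p))$.*

*Proof.* By homogeneity, $(s-p)y_{k+1}(s)=H((s-p)y_k(s))$. Let $s\to p$, noting that $H$ is continuous at every $v$ with $Pv>0$. The second statement is proved in the same way. □

So the algorithm, run on vectors of mixed sign, is also running on the nonnegative residues at its own breakdown points. For the exact results we need to know how these points arise. List the iterates as $z_1=y_1$, $z_2=x_1$, $z_3=y_2,\dots$. Call a pole of $z_m$ *new* if $m\le2$ or if it is not a pole of $z_{m-2}$. Call $u$ *generic* if, for every $m$, each new pole of $z_m$ occurs in exactly one component.

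**LEMMA 3.3.** *If $A$ is positive and nonsingular, then the nongeneric $u$ form a null set in $\mathbb R^n/\mathbb Re$.*

*Proof.* Since $P>0$ and the residues of each iterate have one sign, a pole of $z_m$ is a zero of every component of $z_{m+1}$ and a pole of every component of $z_{m+2}$. This pattern repeats. Hence, if $p$ is a new pole of $z_m$, none of $z_1,\dots,z_{m-1}$ has a pole at $p$.

Let $\Omega_m$ be the open set of $v\in\mathbb R^n$ for which the iteration beginning with $z_1=1/v$ reaches $z_{m-1}$ without division by zero. Let $F_m(v)$ be the next vector of denominators, with $\Omega_1=\mathbb R^n$ and $F_1(v)=v$. A new pole $p$ of $z_m$ satisfies $pe+u\in\Omega_m$, and it occurs precisely in those components in which $F_m(pe+u)$ vanishes.

The map $F_m$ is composed of entrywise reciprocals and invertible linear maps, so it is a local diffeomorphism. The set where two specified components vanish is therefore empty or a submanifold of dimension $n-2$. Its projection to $\mathbb R^n/\mathbb Re$ is null, and there are only countably many such sets. □

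## 4. Convergence from almost every start.

Let

$$\eta=\sum_j\min_iP_{ij}$$

be Doeblin's coefficient of $P$. It is positive exactly when $A$ has a positive column. We first apply Doeblin's minorisation argument to the residues, to show that the components of $y_k$ come to share nearly all their mass.

**LEMMA 4.1.** *The numbers $\epsilon_k=1-\sum_p\min\mu_k(p)$ satisfy $0\le\epsilon_k\le(1-\eta)^{k-1}$.*

*Proof.* By (3.2), $0\le\epsilon_k\le1$. Put $\pi_j=\min_iP_{ij}$. For $v\ge0$,

$$(Pv)_i=\min v+\sum_jP_{ij}(v_j-\min v)\ge(1-\eta)\min v+\pi^Tv.$$

Also $\min\mu_{k+1}(p)\ge\min P\mu_k(p)$. This is trivial if the right side is zero. Otherwise it follows from Lemma 3.2, because each entry of $H(v)$ is a weighted harmonic mean of the entries of $Pv$. Summing over $p$ and using (3.2), we get

$$1-\epsilon_{k+1}\ge(1-\eta)(1-\epsilon_k)+\eta.\qquad□$$

Let $B_k$ be the set of real $s$ at which $y_k(s)$ is finite and has entries of both signs. Then $B_k\subset J$. Apart from finitely many $s$, we have $\tau>k$ if and only if $s\in B_k$.

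**LEMMA 4.2.** *For every $u$ and $k$, $\ |B_k|\le4\Delta\sqrt{n\epsilon_k}$.*

*Proof.* If $\Delta=0$ or $\epsilon_k=0$, the components of $y_k$ coincide and $B_k$ is empty. If $4\sqrt{n\epsilon_k}\ge1$, the claim follows from $B_k\subset J$. Otherwise put $t=\sqrt{n\epsilon_k}/\Delta$, so that $0<t<1/(4\Delta)$.

Write $y_k=fe+d$, where $f(s)=\sum_p\min\mu_k(p)/(s-p)$. Each $d_j$ has nonnegative residues of total $\epsilon_k$. By (2.3), the set where $\max_j|d_j|\ge t$ has measure at most $2n\epsilon_k/t$.

At any other point of $B_k$ we have $|(y_k)_1|\le\operatorname{osc}(y_k)\le2t$. By (3.4),

$$1/(y_k)_1=s+a-h(s).$$

Here $-a\in J$, and $h$ has nonnegative residues whose total is the variance of a distribution on $J$, hence at most $\Delta^2/4$. At the point in question,

$$|h(s)|\ge\frac1{2t}-\Delta\ge\frac1{4t}.$$

By (2.3), such points have measure at most $2\Delta^2t$. Therefore

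$$|B_k|\le2n\epsilon_k/t+2\Delta^2t=4\Delta\sqrt{n\epsilon_k}.\qquad□$$

**THEOREM 4.3.** *Let $A$ be nonnegative and fully indecomposable, with a positive row or a positive column. For almost every $r_0\in\mathbb R^n$, the iteration (2.1) never divides by zero and*

$$(r_k,c_k)\to(\alpha r_*,c_*/\alpha)$$

*for some real $\alpha\ne0$. In particular $\mathcal D(r_k)A\mathcal D(c_k)\to P$. If $A$ has a positive column and $r_0$ is a standard Gaussian vector, then*

$$\Pr(\tau>k)\le\frac{4n}{\min r_*}(1-\eta)^{(k-1)/2}. \tag{4.1}$$

*Proof.* Suppose that $A$ has a positive column. Write the Gaussian vector as $r_0=g+sr_*$ with $g\perp r_*$. Then $s$ is standard normal and independent of $g$, and its density is less than $1/2$. From (3.1), $\Delta\le2\|g\|_2/\min r_*$, so $\mathbb E\Delta\le2\sqrt n/\min r_*$. Conditioning on $g$ and applying Lemmas 4.1 and 4.2 gives (4.1). Hence $\tau<\infty$ almost everywhere.

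If $A$ has a positive row, apply the two lemmas to $P^T$ and the iteration $x_{k+1}=H'(x_k)$, started at $x_0=1/(se+u)$. For every $u$ and almost every $s$, the iterates are defined and eventually have one sign. By Fubini's theorem this holds for $x_0=1/v$ with almost every $v$. Taking reciprocals is a diffeomorphism off the coordinate hyperplanes, so it holds for almost every $x_0$. □

For symmetric $A$ satisfying these hypotheses, the theorem answers the question in §1. From almost every start, the even and odd iterates of `x = 1./(A*x)` converge to reciprocal multiples of the positive solution of $Ax=1/x$.

The bound (4.1) can be expressed through the input. Suppose that the ratio of the smallest entry of $A$ to the largest is $\kappa>0$. From $r_*=1/(Ac_*)$ we get $P_{ij}\ge\kappa(c_*)_j/e^Tc_*$ and $\min r_*\ge\kappa\max r_*$. Thus $\eta\ge\kappa$ and $\min r_*\ge\kappa/\sqrt n$, which gives

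$$\mathbb E\tau=O\big(\kappa^{-1}\log(n/\kappa)\big).$$

For Knight's ranking matrix $G+\gamma ee^T$, with $G$ a zero-one matrix, $\kappa\ge\gamma/(1+\gamma)$.

For the power method, a typical line contains one bad start. Here the exceptional set is much richer.

**THEOREM 4.4.** *Let $A$ be positive and nonsingular, $n\ge3$, and $u$ generic. For uncountably many $s$, the iteration never divides by zero and never settles.*

*Proof.* Call a bounded open interval an $m$-interval if its endpoints are poles of $z_m$ and it contains no pole of $z_1,\dots,z_m$. Since $u$ has distinct entries, there is a $1$-interval.

On an $m$-interval, the components of $1/z_{m+1}$ are continuous and strictly monotone in a common direction, by Lemma 3.1. Each has a pole at both ends because $P>0$, so each has exactly one zero. These zeros are new poles of $z_{m+1}$, and are therefore distinct. They bound $n-1\ge2$ disjoint $(m+1)$-intervals, whose closures lie in the original interval and on which $z_{m+1}$ has both signs.

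Every infinite nested chain of these intervals has nonempty intersection, and different chains have disjoint intersections. □

## 5. The rate of convergence from a random start.

In this section $A$ is positive and nonsingular, so $\sigma:=\sigma_2$ lies in $(0,1)$. The start $r_0=g+sr_*$ is standard Gaussian, with $g\perp r_*$, and $\varphi$ is the density of $s$. The map $r\mapsto P^T(r/r_*)$ is invertible and takes $r_*$ to $e$, so $u$ is almost surely generic by Lemma 3.3. The letter $C$ denotes positive constants independent of $u$ and of the iteration indices.

As in [7, Lemma 4.3], we measure the error by the distance to the line of solutions,

$$\operatorname{err}_k=\min_{\alpha\in\mathbb R}\|c_k-\alpha c_*\|_2.$$

Once a run has settled, Knight's theorem applies to it. At any fixed step, however, some runs are close to breakdown, and we shall see that $\operatorname{err}_k$ has infinite mean. We therefore use its weak $L^1$ size

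$$\mathcal E_k=\sup_{t>0}\;t\Pr(\operatorname{err}_k>t).$$

This is the least constant for which $\Pr(\operatorname{err}_k>t)\le\mathcal E_k/t$ at every tolerance $t$.

The rate of decay of $\mathcal E_k$ is determined by $n$ ordinary runs of the algorithm, started at the coordinate vectors. Define

$$W_l=\big[H^l(e_1),\dots,H^l(e_n)\big]\quad(l\ge0),\qquad L_l=NW_{l-1}-W_l\quad(l\ge1).$$

Thus $L_l$ records how far the $l$th step falls short of its linearisation. Its nonnegativity is the inequality $H(v)\le Nv$, which is also used in [6].

**LEMMA 5.1.** *We have $\operatorname{osc}(W_le_j)\le C\sigma^{2l}$ and $0\le L_l\le C\sigma^{4l}ee^T$.*

*Proof.* For nonzero $v\ge0$, expanding the square verifies that

$$(Nv-H(v))_j=\sum_iP_{ij}\frac{\big((Pv)_i-H(v)_j\big)^2}{(Pv)_i}. \tag{5.1}$$

The entries of $H(v)$ lie between $\min Pv$ and $\max Pv$, so

$$0\le Nv-H(v)\le\frac{\operatorname{osc}(Pv)^2}{\min Pv}\,e. \tag{5.2}$$

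Along the orbit of $e_j$, the quantity $\min Pv$ is nondecreasing, and hence is at least the smallest entry $P_{\min}$ of $P$.

Let $a_l$ be the Euclidean distance from $W_le_j$ to $\mathbb Re$. Then (5.2) gives $a_{l+1}\le\sigma^2a_l+Ca_l^2$. Also $\sum_la_l<\infty$, because

$$\operatorname{osc}(H(v))\le\operatorname{osc}(Pv)\le(1-\eta)\operatorname{osc}(v).$$

Therefore $a_l\le a_0\sigma^{2l}\prod_i(1+Ca_i/\sigma^2)=O(\sigma^{2l})$. The bound on $L_l$ follows from (5.2). □

The series $L(\beta)=\sum_{l\ge1}\beta^{-l}L_l$ thus converges for $\beta\ge\sigma^2$. Its spectral radius $\rho(L(\beta))$ is continuous and nonincreasing. Define

$$\omega(A)=\inf\{\beta>\sigma^2:\rho(L(\beta))<1\}. \tag{5.3}$$

Since $e^TN=e^T$, the column sums of $L(1)$ telescope:

$$e^T(L_1+\dots+L_l)=e^T(I-W_l)\le(1-nP_{\min})e^T.$$

Hence $\rho(L(1))<1$, and $\sigma^2\le\omega(A)<1$.

Next we show that the total disagreement between the residues is the same on every generic line.

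**LEMMA 5.2.** *Define vectors $b_k$ by*

$$b_1=e,\qquad b_{k+1}=\sum_{l=1}^kL_lb_{k+1-l}. \tag{5.4}$$

*For every generic $u$,*

$$\sum_p\operatorname{osc}(\mu_k(p))=\delta_k,\qquad\text{where}\quad\delta_k:=\sum_{l=0}^{k-1}\sum_j(b_{k-l})_j\operatorname{osc}(W_le_j). \tag{5.5}$$

*Proof.* Let $\widehat b_k$ be the sum of $\mu_k(p)$ over the new poles of $y_k$. The residue at a new pole has the form $\theta e_j$ with $\theta>0$. By Lemma 3.2 it becomes $\theta W_le_j$ after $l$ further steps. This proves (5.5) with $\widehat b$ in place of $b$. Together with (3.2), it also gives

$$e=\sum_{l=0}^{k-1}W_l\widehat b_{k-l}.$$

Multiply this identity by $N$ and subtract it from the identity for $k+1$. Since $Ne=e$ and $W_0=I$, the result is the recurrence (5.4) for $\widehat b$. Finally, $\widehat b_1=e$. □

Let $\psi$ be a unit eigenvector of $N$ for the eigenvalue $\sigma^2$. Comparing $\operatorname{osc}$ with the Euclidean distance to $\mathbb Re$ gives

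$$n^{-1/2}|\psi^Tu|\,\sigma^{2k-2}\le\operatorname{osc}(u_k)\le2\sqrt n\,\Delta\,\sigma^{2k-2}. \tag{5.6}$$

**LEMMA 5.3.** $\lim_{k\to\infty}\delta_k^{1/k}=\omega(A)$.

*Proof.* Let $\beta>\omega(A)$ and $h=(I-L(\beta))^{-1}e$. Then $h\ge e$ and $L(\beta)h\le h$, so induction in (5.4) gives $b_k\le\beta^{k-1}h$. Since $\beta>\sigma^2$, Lemma 5.1 gives $\delta_k=O(\beta^k)$.

For the lower bound, choose a generic $u$ with $\psi^Tu\ne0$. By (3.2) and Lemma 5.2, $\operatorname{osc}(u_k)\le\|u\|_\infty\delta_k$. Hence $\liminf\delta_k^{1/k}\ge\sigma^2$ by (5.6), which is enough if $\omega(A)=\sigma^2$.

Otherwise take $\sigma^2<\beta<\beta_1<\omega(A)$. Since $L(\beta)\ge(\beta_1/\beta)L(\beta_1)$, we have $\rho(L(\beta))>1$. By continuity and the Perron-Frobenius theorem, there are $K$ and a nonzero $h\ge0$ with

$$\sum_{l=1}^K\beta^{-l}L_lh\ge h.$$

Some column of $P$ is nonconstant, and by (5.1) the corresponding column of $L_1$ is positive. Thus every $b_k$ is positive. Choose $a>0$ so that $b_k\ge a\beta^kh$ for $k\le K$. Induction in (5.4) extends this inequality to all $k$. The term $l=0$ in (5.5) now gives $\delta_k\ge e^Tb_k\ge a\beta^ke^Th$. Let $\beta$ increase to $\omega(A)$. □

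**THEOREM 5.4.** *Let $A$ be positive and nonsingular, and let $r_0$ be a standard Gaussian vector. There are constants $C_1,C_2>0$, depending only on $A$, such that for every $k\ge1$,*

$$C_1\delta_k\le\liminf_{t\to\infty}t\Pr(\operatorname{err}_k>t)\le\mathcal E_k\le C_2\delta_k.$$

*Consequently $\lim_{k\to\infty}\mathcal E_k^{1/k}=\omega(A)$.*

*Proof.* As functions of $c_k$, the quantities $\operatorname{err}_k$ and $\operatorname{osc}(y_k)$ are seminorms with the same kernel, so we may work with the latter. Condition on $g$. The upper bound follows from (2.4), Lemma 5.2 and the boundedness of $\varphi$.

For the lower bound, Lemma 5.2 shows that some difference of two components of $y_k$ has the form $f(s)=\sum_p\theta_p/(s-p)$ with $\sum_p|\theta_p|\ge\delta_k/n^2$. As $t\to\infty$, the set $\{|f|>t\}$ consists of an interval of length $(2+o(1))|\theta_p|/t$ about each pole. Since the poles lie in $J$,

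$$\liminf_{t\to\infty}t\Pr\big(\operatorname{osc}(y_k)>t\mid g\big)\ge2\sum_p\varphi(p)|\theta_p|\ge\frac{2\varphi(\|u\|_\infty)}{n^2}\,\delta_k.$$

Integrate over $g$ and apply Fatou's lemma. □

### 5.1. The settling time.

A vector of mixed sign and its reciprocal cannot both have small oscillation. This lets us use the rates for $A$ and $A^T$ together.

**THEOREM 5.5.** *If $A$ is positive and nonsingular and $r_0$ is a standard Gaussian vector, then*

$$\sigma_2^2\le\liminf_{k\to\infty}\Pr(\tau>k)^{1/k}\le\limsup_{k\to\infty}\Pr(\tau>k)^{1/k}\le\sqrt{\omega(A)\,\omega(A^T)}.$$

*Proof.* The poles $p$ and zeros $q$ of $(y_k)_j$ interlace, and $(y_k)_j=\prod(s-q)/\prod(s-p)$. Expansion at infinity gives $\sum p-\sum q=-(u_k)_j$. The subset of $J$ on which this component is negative therefore has measure

$$\sum p-\sum q+\max u=\max u-(u_k)_j.$$

Comparing two components gives $|B_k|\ge\operatorname{osc}(u_k)$. Thus

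$$\Pr(\tau>k)\ge\mathbb E\big[\varphi(\|u\|_\infty)\operatorname{osc}(u_k)\big],$$

and (5.6) gives the lower bound.

For the upper bound, fix $\beta\in(\omega(A),1)$, $\beta'\in(\omega(A^T),1)$ and a generic $u$. Let $W'_l$, $L'_l$ and $L'(\cdot)$ be formed from $P^T$. Let $b'_k$ be the sum of $\nu_k(p)$ over the new poles of $x_k$. As in Lemma 5.2, $w_k=\sum_{l=0}^{k-1}W'_lb'_{k-l}$, and so

$$b'_{k+1}=\sum_{l=1}^kL'_lb'_{k+1-l}+(w_{k+1}-PP^Tw_k)\qquad(k\ge0).$$

By (3.3) and (5.6), the last term is at most $\operatorname{osc}(u_{k+1})^2e\le C\Delta^2(\beta')^ke$. Induction gives

$$b'_k\le C\Delta^2(\beta')^{k-1}\big(I-L'(\beta')\big)^{-1}e.$$

Lemma 5.1 for $P^T$ then gives

$$\sum_p\operatorname{osc}(\nu_k(p))\le C\Delta^2(\beta')^k. \tag{5.7}$$

At all but finitely many points of $B_{k+1}$, the vector $Py_k=1/x_k$ has both signs. Since $(a+b)(1/a+1/b)\ge4$ for $a,b>0$, at these points

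$$\operatorname{osc}(y_k)\operatorname{osc}(x_k)\ge\operatorname{osc}(Py_k)\operatorname{osc}(x_k)\ge4.$$

Put $t=\Delta(\beta'/\beta)^{k/2}$. Then either $\operatorname{osc}(y_k)\ge2/t$ or $\operatorname{osc}(x_k)\ge2t$.

By (2.4) and Lemma 5.3, the first alternative holds on a set of measure at most $C\beta^kt$. For the second, note that $\sqrt{\beta'/\beta}>\sigma^2$. By (5.6), $\operatorname{osc}(Pu_k)\le t$ for all $k$ beyond a threshold independent of $u$. The second alternative then forces the sum over poles in $x_k$ to have oscillation at least $t$. By (2.4) and (5.7), this happens on a set of measure at most $C\Delta^2(\beta')^k/t$.

Therefore $|B_{k+1}|\le C\Delta(\beta\beta')^{k/2}$. Integrate over $g$, and let $\beta,\beta'$ decrease to $\omega(A),\omega(A^T)$. □

## 6. Examples.

Knight's rate involves one singular value. The rate $\omega(A)$ can involve all of them.

**THEOREM 6.1.** *Fix $n$. For positive nonsingular $A$, as $\sigma_2\to0$,*

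$$\omega(A)=(1+O(\sigma_2))\,(\sigma_2^2+\sigma_3^2+\dots+\sigma_n^2).$$

*Proof.* In this proof, constants depend only on $n$. Write $P=ee^T/n+E$. Then $\|E\|_2=\sigma$, $\|E\|_F^2=\sum_{j\ge2}\sigma_j^2$ and $N=ee^T/n+E^TE$.

For small $\sigma$, every $v=W_le_j$ satisfies $\min Pv\ge1/(2n)$ and $\operatorname{osc}(v)\le1$. Since $\operatorname{osc}(Pv)\le C\sigma\operatorname{osc}(v)$, inequality (5.2) gives $\operatorname{osc}(H(v))\le C\sigma^2\operatorname{osc}(v)$. Applying (5.2) again, the entries of $L_l$ are at most $(C\sigma^2)^{2l-1}$. Hence $\sum_{l\ge2}\beta^{-l}L_l=O(\sigma^2)$, uniformly for $\beta\ge\sigma^2$.

The entries of $W_1=N-L_1$ are $1/n+O(\sigma^2)$, and the ratio of any two entries of $P$ is $1+O(\sigma)$. So (5.1), with $v=e_j$, shows that every entry in column $j$ of $L_1$ equals $\|Ee_j\|_2^2+O(\sigma^3)$. Each row sum of $L(\beta)$, and therefore its spectral radius, is

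$$\|E\|_F^2/\beta+O(\sigma).$$

Since $\|E\|_F^2\ge\sigma^2$, the result follows from (5.3). □

For example, let $A=\alpha I+(1-\alpha)ee^T/n$. Knight's rate is $\alpha^2$, while $\omega(A)\sim(n-1)\alpha^2$ as $\alpha\downarrow0$. For $n\ge3$ and small $\alpha$, convergence in weak $L^1$ is thus strictly slower than the asymptotic convergence of almost every individual run.

The power method also works from almost every complex start. Here the analogy ends.

**THEOREM 6.2.** *For every $n\ge5$ there is a nonempty open set of positive $n\times n$ matrices with the following property. For a nonempty open set of $r_0\in\mathbb C^n$, the direction of $r_k$ converges to a limit other than that of $r_*$.*

*Proof.* Let $A_{jl}=2+\cos(2\pi(j-l)/n)$. Put $\zeta=\exp(2\pi\mathrm i/n)$ and $f_m=(\zeta^{mj})_{j=1}^n$, with $m$ taken modulo $n$. Then $Af_m=\lambda_mf_m$, where $\lambda_0=2n$, $\lambda_{\pm1}=n/2$, and all other $\lambda_m$ vanish. Hence $r=f_1$, $c=(2/n)f_{-1}$ is a fixed point of (2.1).

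In the relative coordinates $r_k/f_1$, the derivative of one step at this point is $QQ^T$, where $Q=\mathcal D(r)A\mathcal D(c)$. Direct calculation gives

$$QQ^Tf_m=(2/n)^2\lambda_{m-1}\lambda_{m+1}f_m.$$

For $n\ge5$ this vanishes unless $m=0$, and $f_0=e$ is the direction of rescaling. The induced map on complex projective space therefore has zero derivative at its fixed point $[f_1]$, so that point attracts a neighbourhood of itself. It differs from $[r_*]=[e]$. By the implicit function theorem, an attracting fixed point near $[f_1]$ persists under all sufficiently small changes in $A$. Such a point has no positive representative. □

## 7. Concluding Remarks.

For fully indecomposable matrices with a positive row or column, the SK algorithm shares the power method's tolerance of a random real start. For nonsingular positive matrices, the weak $L^1$ error from a Gaussian start is governed by the linear recurrence (5.4), whose coefficients come from the algorithm's behaviour on nonnegative vectors.

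We have not decided whether Theorem 4.3 holds for every fully indecomposable matrix. Half-plane invariance and convergence on the positive orthant are not enough on their own. The map

$$(a,b)\mapsto\Big(\frac{2ab}{a+b},\ \frac{a+b}2\Big)$$

is also built from averages and reciprocals and has both properties. Yet it preserves $ab$, so it never settles when $ab<0$. A proof for general sparsity patterns would have to use more, such as the fact that the two matrices in (2.1) are transposes of each other.
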